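# Small Hypergraph Cuts Fit on a Path – Graph Representations of Hypergraphs Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-based learning on a hypergraph presumes that the true labeling has cut at most $k$. We show that this prior can be replaced by a cut prior on a graph at polylogarithmic cost. If the sets of cut at most $k$ have VC dimension $d$, then the $n$ vertices can be ordered so that each of these sets is a union of $O(d\log^5 n)$ intervals. Here $d$ is taken at exactly the budget $k$, and the bound is optimal up to the logarithmic factor. The result holds for all real-valued symmetric submodular functions and fails for directed cuts. The ordering depends on $k$, and we prove its existence, not its efficient computability. The key element is a nearly linear bound on the size of Venn diagrams of small cuts.

## 1 Introduction

Hein, Setzer, Jost and Rangapuram [1] proposed learning directly with the cut of a hypergraph and its Lovász extension, the total variation. Their framework has since been extended to submodular hyperedge costs [2, 3]. It competes with the older practice of replacing the hypergraph by a graph [4, 5], and whether higher-order structure is really needed is still debated [6]. The usual argument in its favor concerns cut *values*. A graph cannot reproduce them exactly [7], and approximating a symmetric submodular function by a graph cut can cost a factor of order $n$ [8]. A learner, however, needs less. It needs a graph in which all labelings of small hypergraph cut have small cut, and in which not too many other labelings do.

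Two lines of work bear on the existence of such a graph. The first represents the small cuts of a *graph* by trees, through tree packings [9, 10] or thin trees [11]. Turning trees into paths gives good label predictors [12, 13]. The tree packing method does not seem to extend to hypergraphs [14]. The second line describes small cuts by a few terminals. It covers hypergraphs [14] and integer-valued symmetric submodular functions [15], but yields no tree or path.

In this paper, we show that a suitable graph exists for every symmetric submodular function and every budget, and that it can be taken to be an unweighted path. There is no restriction on the weights or the sizes of the hyperedges. In Section 2, we state that any $J$ sets of value at most $k$ have a Venn diagram with $O(dJ\log^3 n)$ regions, where $d$ is the VC dimension of all sets of value at most $k$. Venn diagrams of small graph cuts were used earlier to count minimum multiway cuts [16]. We derive the path from our bound and show that symmetry cannot be dropped. In Section 3, we show that for noiseless labels, Laplacian regularization on the path is minimax optimal up to a factor $O(\log^5 n)$. Thus, in the worst case over labelings of bounded cut and over sampling distributions, no hypergraph method gains more than this factor. Sections 4 and 5 prove the bound on Venn diagrams.

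## 2 Hypergraph Cuts and Paths

We first discuss in Section 2.1 what a graph has to preserve. The main results follow in Section 2.2.

### 2.1 Hypergraphs, Graphs and Light Sets

Let $V$ be a set of $n\ge2$ vertices and write $\overline C=V\setminus C$. A **connectivity function** is a submodular function $F:2^V\to\mathbb R$ with $F(C)=F(\overline C)$ and $F(\emptyset)=0$. Such a function is non-negative. The main example is the cut $\mathrm{cut}_H(C)$ of a hypergraph with non-negative weights, that is, the total weight of the hyperedges meeting both $C$ and $\overline C$. Other examples are the cuts of submodular hypergraphs [2], matroid connectivity and cut-rank.

Fix a budget $k\ge0$. We call $C$ **light** if $F(C)\le k$, and denote by $d=d(k)\ge 1$ the VC dimension of the family of light sets. The **atoms** of a family of sets are the non-empty regions of its Venn diagram. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

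The following example shows why the obvious approaches fail. Let $|A|=n/2$. Take the hyperedge $V$ with weight $1$, and the hyperedges $A$ and $\overline A$ with weight $\varepsilon\in(0,1]$. For $k=1$ the light sets are $\emptyset,A,\overline A,V$, so $d=2$.

- In the clique expansion, with weights $w_e/|e|$, the set $A$ has cut $n/4$ and all degrees are below $2$. Any budget which admits $A$ admits all sets of size at most $n/8$.
- The total variation ball of radius $1$ contains the cube $[0,\frac13]^V$.
- At the budget $1+2\varepsilon$ every set is light, so $d(1+2\varepsilon)=n$.

Hence a bound in terms of $d(k)$ can afford neither the convex relaxation nor a fixed relative increase of the budget.

### 2.2 The Path Representation

**Theorem 2.1.** *For every connectivity function and every $k\ge0$, any $J$ light sets have at most $1+\rho J$ atoms, where $\rho=O((d+\log n)\log^2n)$.*

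The proof is given in Sections 4 and 5. The VC dimension alone gives no such bound: $J$ halfplanes can have about $J^2/2$ atoms.

**Theorem 2.2.** *For every connectivity function and every $k\ge0$, there is an unweighted path $P$ with vertex set $V$ such that*
$$\mathrm{cut}_P(C)\le M=O\big((d+\log n)\log^4n\big)\qquad\text{for all light sets } C.$$

*Proof.* We use the reweighting method of Chazelle and Welzl [17]. Consider a probability distribution on the light sets and $m\ge2$ vertices. Suppose that every pair of these vertices is separated with probability at least $\delta>0$. Then $\lceil 2\ln m/\delta\rceil\le4\ln n/\delta$ independent samples separate all pairs with positive probability. Theorem 2.1 gives $\delta\le4\rho\ln n/(m-1)$.

Start with all vertices active and weight $1$ on each light set. While $m\ge2$ vertices are active, pick an active pair separated by at most a fraction $4\rho\ln n/(m-1)$ of the total weight. Join the pair by an edge, double the weights of the sets separating it, and deactivate one endpoint. This produces a spanning tree.

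By Sauer's lemma the initial weight is at most $(n+1)^d$, so the final weight is at most $(n+1)^d\exp(O(\rho\log^2n))$. Every light set therefore cuts $O(d\log n+\rho\log^2n)$ tree edges. Listing the vertices in depth-first order at most doubles this number. ∎

The family $\{C:\mathrm{cut}_P(C)\le M\}$ contains all light sets and has VC dimension at most $M+1$. In particular, no path achieves $M<d-1$.

Theorem 2.2 also gives a hypergraph counterpart of tree packing. By [14, Theorem 1.2], a hypergraph cut which is cheaper than every partition into $p$ parts is the unique minimum cut between two vertex sets of size at most $2p-2$. There are thus $n^{O(p)}$ such cuts, so $d=O(p\log n)$. Hence one path crosses each of them $O(p\log^5n)$ times.

Without symmetry both theorems are false.

**Proposition 2.1.** *For $n=m^2\ge4$ there are a weighted directed graph and a budget $k$ with the following properties. The sets of directed cut at most $k$ have VC dimension $2$, some $2(m-1)$ of them have $n$ atoms, and every path on $V$ is cut more than $\sqrt n/2$ times by one of them.*

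*Proof.* Let $V=[m]^2$ and $\sigma(a,b)=4^{-a-b}$. Let $u:V\to\mathbb R$ be the function whose sum over each rectangle $[a]\times[b]$ equals $\sigma(a,b)$, and let $k$ be the sum of its positive values.

If $u(v)>0$, add an arc $(1,1)\to v$ of weight $u(v)$. If $u(v)<0$, add an arc $v\to(m,m)$ of weight $-u(v)$. Finally, add arcs of weight $k+1$ from each vertex to its left and lower neighbors.

Only down-sets can have cut at most $k$, and a down-set $C\ne\emptyset,V$ has cut $k-u(C)$. If its maximal elements are $(a_i,b_i)$ with $a_1<\dots<a_r$, then
$$u(C)=\sum_{i\le r}\sigma(a_i,b_i)-\sum_{i<r}\sigma(a_i,b_{i+1}).$$
This is negative for $r\ge2$, since $\sigma(a_i,b_{i+1})\ge2\sigma(a_i,b_i)+2\sigma(a_{i+1},b_{i+1})$. So the sets of cut at most $k$ are $\emptyset$ and the rectangles $[a]\times[b]$, a family of VC dimension $2$.

The $2(m-1)$ proper rectangles with $a=m$ or $b=m$ separate all pairs of vertices. One of them therefore cuts at least $(m+1)/2$ of the $m^2-1$ edges of any path. ∎

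## 3 Semi-supervised Learning

Let $\ell\ge1$ vertices be drawn independently from a distribution $\mu$ on $V$ and labeled $\pm1$ according to a light set. The error of a classifier is the $\mu$-probability of a wrong label. Let $Y\in\mathbb R^V$ contain the observed labels and zeros elsewhere. We apply the quadratic estimator of [1] to the path of Theorem 2.2 in place of the hypergraph:
$$f^*=\arg\min_{f\in\mathbb R^V}\ \tfrac12\|f-Y\|_2^2+\lambda\sum_{uv\in P}(f_u-f_v)^2 .$$

**Corollary 3.1.** *Let $d\ge2$ and $0<\lambda<1/8$. For every $\mu$ and every light set, $\mathrm{sign}(f^*)$ has expected error at most $2M/(\ell+1)$. Every learner has expected error at least $\frac1{4e}\min\{1,d/(\ell+1)\}$ for some $\mu$ and some light set. Hence $\mathrm{sign}(f^*)$ is minimax optimal up to a factor $O(\log^5n)$.*

*Proof.* Both bounds follow standard arguments, cf. [18]. We have $f^*\in[-1,1]^V$ and $f^*_v=Y_v-2\lambda\sum_{u\sim v}(f^*_v-f^*_u)$. Since $8\lambda<1$, labeled vertices get the correct sign. By the maximum principle, a maximal unlabeled stretch of $P$ whose labeled neighbors agree gets their sign.

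Now sort $\ell+1$ sample points along $P$ and leave one out. It is misclassified only if a neighbor in the sorted list has the other label. This holds for at most $2M$ points, and exchangeability gives the upper bound.

For the lower bound, label a shattered set of size $d$ uniformly at random. Give mass $1/\max\{d,\ell+1\}$ to $d-1$ of its points and the remaining mass to the last one. Each of the former is unobserved with probability at least $1/e$, and is then misclassified with probability $1/2$. ∎

The path depends on the budget. For methods based on Laplacian eigenvectors, one graph serves all budgets.

**Corollary 3.2.** *For every connectivity function $F$ there is a weighted graph on $V$ such that the labeling of every $C\subseteq V$ is the sign of a linear combination of the first $O(d(F(C))\log^5n)$ eigenvectors of its Laplacian.*

*Proof.* For $0\le j\le\lceil\log_2n\rceil$, take the largest value $k$ of $F$ with $d(k)\le2^j$, if there is one. Theorem 2.2 gives a path $P_j$ and a bound $M_j=O(2^j\log^5n)$. The polynomials of degree at most $M_j$ in the position along $P_j$ realize all labelings with at most $M_j$ sign changes.

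Choose an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^V$ which starts with a constant vector and exhausts these spaces in the order of increasing $j$. For small $\varepsilon>0$, the matrix $\sum_{i\ge2}(1+\varepsilon i)u_iu_i^T$ has zero row sums and negative off-diagonal entries. It is the required Laplacian. ∎

For comparison, general classes of VC dimension $2$ can require $\Omega(\sqrt n/\log n)$ features for linear separation [19].

In [1], the construction of the hypergraph from categorical features is left as a topic for further work. Theorem 2.1 limits all such constructions at once. Suppose that $J$ binary features distinguish the $n$ data points and that each feature, viewed as a labeling, is light. Then $d+\log n=\Omega(n/(J\log^2n))$. For $V=\{0,1\}^J$ this gives $d=\Omega(n/\log^3n)$, for every symmetric submodular regularizer.

These statements concern the whole class of light labelings. They do not exclude an advantage of hypergraph methods on particular labelings, or in running time.

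## 4 Flexible Sets

The proof of Theorem 2.1 studies by how much Boolean combinations of light sets can exceed the budget. In this section, we show that the excess is small if each light set can be modified cheaply on a well-spread set of vertices. In Section 5, we show that many atoms force such modifications to exist. Both estimates involve only the differences $F-k$, which is why the budget need not be increased.

Throughout, let $q=\max\{4d,\lceil8\ln(32n)\rceil\}$. We use $d$ and $n$ only as upper bounds, so all statements remain valid after contracting vertices.

### 4.1 Basic Inequalities

For pairwise disjoint sets, put
$$F(S\mid O)=F(S\cup O)-F(O),\qquad I(S:S'\mid O)=F(S\mid O)-F(S\mid O\cup S').$$
We omit $O$ if it is empty. By submodularity, $F(S\mid O)$ is subadditive in $S$ and non-increasing in $O$. The quantity $I$ is non-negative and symmetric in $S,S'$. It satisfies the chain rule
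$$I(S:S'\cup S''\mid O)=I(S:S'\mid O)+I(S:S''\mid O\cup S').$$
Hence it is non-decreasing in $S$ and $S'$, and for disjoint $W_1,\dots,W_r\subseteq S\cup S'$,
$$\sum_jI(S\cap W_j:S'\cap W_j\mid O\cup W_1\cup\dots\cup W_{j-1})\le I(S:S'\mid O).\tag{1}$$

If $S,S',O,O'$ partition $V$, the symmetry of $F$ gives
$$I(S:S'\mid O)=F(S\mid O)+F(S\mid O')=I(S:S'\mid O').\tag{2}$$
For $O\subseteq\overline X$, the map $S\mapsto I(S:X\setminus S\mid O)$ is a connectivity function on $X$. By (2),
$$I(S:X\setminus S\mid O)\ge2F(X\setminus S\mid\overline X)=2\big(F(S)-F(X)\big).\tag{3}$$
Finally, every connectivity function satisfies
$$F(A\triangle A')\le F(A\setminus A')+F(A'\setminus A)\le F(A)+F(A').\tag{4}$$

The next lemma is closely related to bounds used in submodular maximization [20, 21].

**Lemma 4.1.** *If $G$ is a connectivity function and $S$ is a union of atoms of $B_1,\dots,B_m$, then $G(S)\le2\sum_iG(B_i)$.*

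*Proof.* Let $R_i$ be a uniformly random union of atoms of $B_1,\dots,B_i$. It is distributed as $(R\cap B_i)\cup\overline{R'\cup B_i}$, where $R,R'$ are independent copies of $R_{i-1}$. Thus
$$\mathbb E\,G(R_i)\le\mathbb E\,[G(R\cap B_i)+G(R\cup B_i)]\le\mathbb E\,G(R_{i-1})+G(B_i).$$
Since $R_m\triangle S$ is distributed as $R_m$, (4) gives $G(S)\le2\,\mathbb E\,G(R_m)$. ∎

**Definition 4.1.** Let $a\ge0$. A set $T$ is **$a$-flexible** for $B$ if $F(B\triangle S)\le k+a$ for all $S\subseteq T$. The **excess** of $T$ is
$$h(T)=\max\big\{\tfrac12(F(O)+F(O'))-k\ :\ O,O'\subseteq T\text{ disjoint}\big\}.$$

Flexibility passes to subsets and is the same for $B$ and $\overline B$. The excess is monotone. Moreover, $h(T)>0$ if $|T|>d$. Indeed, some $O\subseteq T$ is then not the trace of a light set on $T$, and by symmetry neither is $T\setminus O$.

**Lemma 4.2.**

*(a) If $Z\subseteq B$ and $Z'\subseteq\overline B$, then $h(Z)+h(Z')\le h(Z\cup Z')+F(B)-k$.*

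*(b) Let $B$ be light. Let $Z_i\subseteq B$ and $Z_i'\subseteq\overline B$, with the sets $Z_i\cup Z_i'$ pairwise disjoint. Put $T=\bigcup_iZ_i$ and $c=\sum_i(h(Z_i\cup Z_i')-h(Z_i'))$. Then $h(T)\le2c$, and $T$ is $2c$-flexible for $B$. Moreover, if $T'$ is $a$-flexible for $B$ and disjoint from $T$, then $T\cup T''$ is $(a+2c)$-flexible for some $T''\subseteq T'$ with $|T''|\ge|T'|/2$.*

*Proof.* (a) Let $(S,S')$ attain $h(Z)$ and let $(O,O')$ attain $h(Z')$. Then
$$I(S:O)+I(S':O')\le I(B:O)+I(B:\overline B\setminus O)=2F(B).$$
The claim follows by using the pair $(S\cup O,S'\cup O')$ in $h(Z\cup Z')$.

(b) Let $(O_i,O_i')$ attain $h(Z_i')$, and let $c_i$ be the $i$-th term of $c$. For $S\subseteq Z_i$, the definition of $h(Z_i\cup Z_i')$ gives $F(S\mid O_i)\le2c_i$ and $F(S\mid O_i')\le2c_i$. Put $U=\bigcup_iO_i$ and $U'=\overline B\setminus U$. By submodularity,
$$F(S\mid U)\le2c\quad\text{and}\quad F(S\mid U')\le2c\qquad\text{for all }S\subseteq T.$$
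Now (2) and (3) with $X=B$ give $F(S)\le k+2c$, so $h(T)\le2c$.

At least half of $T'$ avoids one of the sets $U,U'$, say $U$. Call this part $T''$. For $S\subseteq T$ and $S''\subseteq T''$ we have $U\subseteq\overline B\triangle S''$, and therefore
$$F\big(\overline B\triangle(S\cup S'')\big)\le F(\overline B\triangle S'')+F(S\mid U)\le k+a+2c.$$
The case $T'=\emptyset$, $a=0$ gives the flexibility of $T$. ∎

### 4.2 Bounding the Excess

Fix disjoint non-empty light sets $X_1,\dots,X_N$, called **blocks**. For a family $\mathcal A$, an **$\mathcal A$-class** is a non-empty intersection of a block with an atom of $\mathcal A$. Put
$$\eta(\mathcal A)=\sum_{X}\ \max_S\,(F(S)-k)_+,$$
where $X$ ranges over the blocks and $S$ over the unions of $\mathcal A$-classes in $X$. A subset $T$ of the union of the blocks is **$\mathcal A$-spread** if every $\mathcal A$-class misses at least $5q$ elements of $T$.

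**Proposition 4.1.** *Let $B_1,\dots,B_m$ be light, with $m\le n$. Suppose that each $T_i$ is $a_i$-flexible for $B_i$ and $\{B_1,\dots,B_{i-1}\}$-spread. Then $\eta(\{B_1,\dots,B_m\})\le96\sum_ia_i$.*

*Proof.* Put $a=\sum_ia_i$, $K=\bigcup_iT_i$ and $D_i=T_i\setminus\bigcup_{l<i}T_l$.

*Step 1: anchors.* For each $i$ we choose at most two *anchors*, which are subsets of $T_i$ of size at least $q$.

(i) If $|T_i\setminus D_i|\ge q$, this set is the anchor.

(ii) Otherwise, suppose that the blocks can be divided into two collections, each containing at least $q$ elements of $T_i$. Then the two parts of $T_i$ are the anchors.

(iii) Otherwise, since $|T_i|\ge5q$, one block $X$ contains all but fewer than $q$ elements of $T_i$. Start with the set $D_i\cap X$ and remove elements as follows. As long as fewer than $q$ have been removed, the current set misses fewer than $3q$ elements of $T_i$. Since $T_i$ is spread, some $B_l$ with $l<i$ splits the current set. Remove the smaller side $Z$, and call it a *chip* of $i$ with label $l$. The side $Z'$ which stays has more than $q$ elements. The anchors are the union of the chips and the final rest.

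Call $y\subseteq K$ *valid* if there is no anchor on which $y$ agrees with a light set. By Sauer's lemma and Hoeffding's inequality, a uniformly random $y$ agrees with some light set on a given anchor with probability at most $e^{-q/8}\le1/(32n)$. So $y$ is valid with probability at least $15/16$.

Let $y$ be valid and put $f(S)=F(y\cap S)$. This function is submodular, and we define $f(S\mid O)$ as for $F$. If $T\subseteq T_i$ contains an anchor, then
$$k<f(T)\le k+2a_i,\qquad I(B_i\setminus T:\overline{B_i}\setminus T\mid y\cap T)\le2a_i.\tag{5}$$
To see this, expand the last expression as
$$F\big((y\cap T)\cup(B_i\setminus T)\big)+F\big((y\cap T)\cup(\overline{B_i}\setminus T)\big)-F(y\cap T)-F\big((y\cap T)\cup\overline T\big).$$
It is non-negative. The first two values of $F$ are at most $k+a_i$ by flexibility, and the last two exceed $k$ by validity.

*Step 2: the part inside $K$.* We claim that, for valid $y$,
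$$\sum_Xf(K\cap X\mid K\setminus X)_+\le8a.\tag{6}$$
We list sets $W$ which partition $K$, each with a reference set $O_W$. For $i=1,\dots,m$ in turn, list the following.

- *First kind.* In case (i), list $D_i$, with the anchor as reference. In case (ii), list the intersections of $D_i$ with the two anchors, each with the other anchor as reference. In case (iii), list the final rest, with the union of the chips of $i$ as reference.
- *Second kind.* For each side of $B_i$, list the union of all chips with label $i$ on that side, with reference $T_i$.

Each $O_W$ either consists of elements listed before $W$, or avoids all blocks which meet $W$. Let $\Gamma$ be the union of the blocks with a positive term in (6). Expand each of these terms along the list. The contribution of $W\cap X$ is then conditioned on a superset of $O_W\cup(W\setminus X)$. By submodularity, the left side of (6) is at most $\sum_Wf(W\cap\Gamma\mid O_W)$.

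A set of the first kind contributes at most $2a_i$ by (5). For the second kind, let $W'$ be the union of the sets $Z'$ belonging to the chips $Z\subseteq W\cap\Gamma$. The sets $W$ and $W'$ lie on opposite sides of $B_i$ and avoid $T_i$. Hence (5) gives
$$f(W\cap\Gamma\mid T_i)\le2a_i+f(W\cap\Gamma\mid T_i\cup W')\le2a_i+\sum_{Z\subseteq W\cap\Gamma}f(Z\mid Z').$$
The chips of a fixed index $j$ lie in one block, so all or none of them lie in $\Gamma$. Their terms $f(Z\mid Z')$ telescope to at most $2a_j$, again by (5). Altogether, each index $i$ is charged at most $8a_i$. This proves (6).

*Step 3: the part outside $K$.* Let $E_X$ be the union of the blocks preceding $X$, with $K$ removed. Consider the connectivity function
$$G^y_X(S)=I\big(S:X\setminus(K\cup S)\mid y\cup E_X\big)$$
on $X\setminus K$. Apply (1) to the last expression in (5), with $T=T_i$ and the sets $y\setminus T_i,\,X_1\setminus K,\dots,X_N\setminus K$. For valid $y$, this gives $\sum_XG_X^y((B_i\cap X)\setminus K)\le2a_i$.

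For arbitrary $y\subseteq K$, define
$$e_X(y)=F(y\cap X\mid y\setminus X)_++\max_SG_X^y(S\setminus K)\ \ge0,$$
where $S$ ranges over the unions of $\{B_1,\dots,B_m\}$-classes in $X$. By (6) and Lemma 4.1,
$$\sum_Xe_X(y)\le12a\qquad\text{for all valid }y.\tag{7}$$

*Step 4: averaging.* Fix a block $X$ and such a union $S$. Put $S'=S\setminus K$ and $S''=X\setminus(K\cup S)$. For $y\subseteq K$, let $O=(y\setminus X)\cup E_X$ and $O'=\overline X\setminus O$. Let
$$G(A)=I(A:X\setminus A\mid O)=F(A\mid O)+F(A\mid O')\qquad(A\subseteq X).$$
Put $z_0=y\cap X$, $z_1=z_0\triangle(S\cap K)$ and $z_2=(K\cap X)\setminus z_1$. Expanding $G$, and using its symmetry and (2), we obtain
$$G(z_1\cup S')+G(z_1\cup S'')=G(z_1)+G(z_2)+I(S':S''\mid O\cup z_1)+I(S':S''\mid O\cup z_2).$$
Since $S=z_0\triangle(z_1\cup S')$, inequalities (3) and (4) yield
$$2(F(S)-k)\le G(S)\le\sum_{j=0}^2G(z_j)+\sum_{j=1}^2I(S':S''\mid O\cup z_j).$$

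Let $y_j=z_j\cup(y\setminus X)$ and $y_j'=z_j\cup(K\setminus(y\cup X))$. By submodularity, $G(z_j)\le e_X(y_j)+e_X(y_j')$. Also $I(S':S''\mid O\cup z_j)=G_X^{y_j}(S')\le e_X(y_j)$. Thus $2(F(S)-k)$ is at most a sum of eight values of $e_X$. Each argument is the symmetric difference of $y$ with a set that does not depend on $y$.

For uniformly random $y$, each argument is uniform, and all eight are valid with probability at least $1/2$. Taking expectations on this event gives
$$F(S)-k\le8\,\mathbb E\big[e_X(y)\mathbf 1_{y\text{ valid}}\big].$$
Maximizing over $S$, summing over $X$ and using (7) proves the claim. ∎

## 5 Counting Atoms

We keep the blocks of Section 4.2 and put $s=15q$, $L=1+\ln n$ and $t=\lceil\log_2n\rceil$. The following result is the induction step for Theorem 2.1. Its point is that $r$ appears with coefficient one.

**Proposition 5.1.** *Let $Q\subseteq V$ and $r\ge0$. Suppose that, for every block $X$ and every $J'$, any $J'$ light sets have at most $1+rJ'$ atoms meeting $Q\cap X$. Then for every family $\mathcal B$ of $J\le n$ light sets, at most $sN+rJ+O(sJ\log n)$ of the $\mathcal B$-classes meet $Q$.*

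We will now derive this bound. Starting from $\mathcal B_0=\mathcal B$, we apply Algorithm 1 as long as $\eta_j=\eta(\mathcal B_j)$ is positive.

> **Algorithm 1 – Round $j$**
>
> 1. Contract each $\mathcal B_j$-class to a single vertex.
> 2. **Initialization:** $\mathcal A=\emptyset$, $\Lambda=\mathcal B_j$.
> 3. **While** some $B\in\Lambda$ has a $2\theta$-flexible, $\mathcal A$-spread set, where $\theta=\eta_j/(384L|\Lambda|)$, move $B$ from $\Lambda$ to $\mathcal A$.
> 4. **Output:** $\mathcal B_{j+1}=\mathcal A$.

The values $2\theta$ used in a round sum to at most $\eta_j/192$. So $\eta_{j+1}\le\eta_j/2$ by Proposition 4.1. In particular, the final $\Lambda$ is non-empty. Since $\eta(\emptyset)=0$, the rounds terminate, and we keep $\mathcal B_j$ constant from then on.

We now fix a round. From here on, $\mathcal A,\Lambda,\theta$ denote their final values, and all sizes refer to contracted vertices. For $B\in\Lambda$, choose an $\mathcal A$-class which contains a $\theta$-flexible set for $B$ of size $10q$, and call it the **home** of $B$. If there is no such class, the home is empty.

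A **witness** for $B$ is a pair $(Z,Z')$ of sets on opposite sides of $B$, where $Z$ lies in the union of the blocks, avoids the home of $B$, and has $|Z|<3s$. Its **cost** is $h(Z\cup Z')-h(Z')\ge0$.

**Lemma 5.1.** *Suppose that witnesses $(Z_i,Z_i')$ for $B\in\Lambda$ have total cost $c$, and that the sets $Z_i\cup Z_i'$ are pairwise disjoint. Then $\sum_i|Z_i|\le2s+8sc/\theta$.*

*Proof.* On each side of $B$, greedily merge the sets $Z_i$ into bundles of size in $[s,4s)$, leaving fewer than $s$ elements. It suffices to show that every bundle $T$ has cost more than $\theta/2$.

Otherwise $T$ is $\theta$-flexible by Lemma 4.2(b). If the home is empty, every $\mathcal A$-class contains fewer than $10q$ elements of $T$, so $T$ is $\mathcal A$-spread. If the home is non-empty, Lemma 4.2(b) gives a subset $T''$ of it with $|T''|\ge5q$ such that $T\cup T''$ is $2\theta$-flexible. This set is $\mathcal A$-spread, since the home misses $T$ and every other class misses $T''$. In both cases the loop would not have stopped. ∎

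Let $n_{j,X}$ be the number of $\mathcal B_j$-classes in $X$ which meet $Q$, and put $n_j=\sum_X\max\{s,n_{j,X}\}$.

**Lemma 5.2.** *Under the assumption of Proposition 5.1,*
$$n_j-n_{j+1}\le r|\Lambda|+O(s)\big(L|\Lambda|+|\mathcal B_j\setminus\mathcal B_{j+t}|\big).$$

*Proof.* Only blocks with $n_{j,X}\ge s$ contribute, so we ignore the others. Call the contracted vertices in these blocks which meet $Q$ *points*.

*Step 1: a decision forest.* We build a binary forest whose nodes are non-empty sets of points. Its roots are the point sets of the $\mathcal B_{j+t}$-classes. Each inner node is split into its two children by a set in $\mathcal B_j\setminus\mathcal B_{j+t}$, its *label*.

First split by sets of $\mathcal A$ as long as possible. This yields the point sets of the $\mathcal A$-classes. In each class, next split as long as possible by the sets whose home it is. Finally, split by the other sets of $\Lambda$ until only single points remain. We call the nodes split in this last stage *foreign*. Every inner node below a foreign node is foreign.

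The number of nodes with a label in $\Lambda$ is at least $n_j-n_{j+1}$. By assumption, a class which is the home of $J'$ sets contains at most $rJ'$ nodes split in the second stage. Each set has at most one home, so there are at most $r|\Lambda|$ such nodes. It remains to bound the number $\Phi$ of foreign nodes.

*Step 2: groups.* A node is *large* if it has at least $s$ points, and *small* otherwise. A *core* is a large node with two small children. A *piece* is a small node $Z$ with a large sibling $Z'$. It has cost $c(Z)=h(Z\cup Z')-h(Z')$. It inherits the label of its parent, and we call it a *foreign piece* if its parent is foreign. Cores, pieces and small roots partition the points.

We form disjoint *groups* of size in $[s,2s)$ as follows.

- (G1) Every core is a group.
- (G2) In each block, merge small roots greedily into groups, leaving fewer than $s$ points.
- (G3) For each label and each of its two sides, merge the non-foreign pieces with this label on this side greedily into groups, leaving fewer than $s$ points.

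Every union of $\mathcal B_{j+t}$-classes in a block has value at most $k+\eta_{j+t}$. Use Lemma 4.2(a) with such unions to separate the large roots and the groups (G2) of each block from one another. Then descend through the large nodes, using Lemma 4.2(a) at every node with two large children. This gives
$$\sum_{g\text{ in (G1), (G2)}}h(g)+\sum_{\text{pieces }Z}c(Z)\le\eta_j+n\eta_{j+t}\le2\eta_j.\tag{8}$$
All terms on the left are non-negative. By Lemma 4.2(b), the excess of a group (G3) is at most twice the total cost of its pieces.

Each block contains a group of type (G1) or (G2). Enlarge one such group per block by the points left over in (G2). The enlarged groups lie in distinct blocks, so their total excess is at most $\eta_j$. All groups now have size in $[s,3s)$, and
$$\sum_gh(g)\le5\eta_j.\tag{9}$$

Every $\mathcal A$-class meets at most one group which it does not contain. Indeed, if its point set is small, it lies in a single core, piece or small root. If its point set is large, it contains every core that it meets. It also contains every group (G3) that it meets, because it is the home of that group's label. Only the enlarged group can be an exception.

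Discard all groups which meet some home without being contained in it. We have shown that there are at most $|\Lambda|$ of them.

*Step 3: witnesses in a group.* Let $g$ be a group that was kept. Let $\phi_g$ be the number of foreign nodes contained in $g$, and let $\Lambda_g$ be the set of their labels. For $B\in\Lambda_g$, the group $g$ is not contained in the home of $B$, and therefore avoids it.

Start with the set $g$. While the current set has more than $|g|/2$ points and is split by some $B\in\Lambda_g$, remove its smaller side $Z$. Together with the side which stays, $Z$ is a witness for $B$. Each $B$ is used at most once. The final set $g'$ has at least $|g|/4>d$ points, so $h(g')>0$. Hence the costs of these witnesses telescope to at most $h(g)$.

At least $\phi_g/2$ points are removed. This is clear if $|g'|\le|g|/2$. Otherwise no set of $\Lambda_g$ splits $g'$, so each foreign node in $g$ has a child disjoint from $g'$. A binary tree with $p$ leaves, $p'$ of them in $g'$, has at most $p-p'$ such nodes. Thus $\phi_g\le|g\setminus g'|$.

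The groups are disjoint, so we can apply Lemma 5.1 to each $B\in\Lambda$. With (9), this gives
$$\sum_{g\text{ kept}}\phi_g\le4s|\Lambda|+80s\eta_j/\theta.\tag{10}$$

*Step 4: the count.* A foreign piece and its sibling form a witness for their label. Nodes with the same label are disjoint, so Lemma 5.1 and (8) give
$$\sum_{\text{foreign pieces }Z}|Z|\le2s|\Lambda|+16s\eta_j/\theta.\tag{11}$$

The foreign nodes with two large children are no more numerous than the cores below them, and these cores are foreign as well. Every other foreign node is the parent of a foreign piece, or is contained in a foreign piece, in a group, or in a piece left over in (G3). A piece $Z$ and its parent account for at most $|Z|$ inner nodes. Consequently,
$$\frac\Phi2\le\sum_{\text{foreign pieces }Z}|Z|+\sum_{g\text{ kept}}\phi_g+3s|\Lambda|+2s|\mathcal B_j\setminus\mathcal B_{j+t}|.$$
The claim follows from (10), (11) and $\eta_j/\theta=384L|\Lambda|$. ∎

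*Proof of Proposition 5.1.* When the rounds stop we have $\eta_j=0$, so all unions of classes in a block are light. Each block then has at most $d$ classes, and $n_j=sN$.

Now sum Lemma 5.2 over all rounds. Each set belongs to the final $\Lambda$ in at most one round, and to $\mathcal B_j\setminus\mathcal B_{j+t}$ in at most $t$ rounds. Thus $n_0\le sN+rJ+O(s(L+t)J)$. ∎

*Proof of Theorem 2.1.* For a suitable $\rho_0=O(q\log n)$, we show the following by induction on $i$: if $|Q|\le2^i$, then any $J$ light sets have at most $1+i\rho_0J$ atoms meeting $Q$. The theorem is the case $Q=V$, $i=\lceil\log_2n\rceil$. The case $i=0$ is trivial.

Let $i\ge1$. Keep only one vertex of $Q$ in each atom, and pass to a minimal subfamily $\mathcal B$ which separates these vertices. Then $|\mathcal B|\le\min\{J,n\}$. After complementing sets where necessary, each member of $\mathcal B$ contains at most $2^{i-1}$ vertices of $Q$. At most one vertex of $Q$ lies in no member.

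We obtain the blocks by uncrossing a copy of $\mathcal B$. If two of its sets $A,A'$ intersect, then by (4) one of $A\setminus A'$ and $A'\setminus A$ is light. Replace the corresponding set by this difference. The union is unchanged and the total size decreases. After dropping empty sets, we end with $N\le|\mathcal B|$ disjoint light sets. They cover all but at most one vertex of $Q$, and each contains at most $2^{i-1}$ vertices of $Q$.

By induction, Proposition 5.1 applies with $r=(i-1)\rho_0$. It gives
$$|Q|-1\le sJ+(i-1)\rho_0J+O(sJ\log n)\le i\rho_0J,$$
provided that the constant in $\rho_0$ is large enough. ∎

Our construction of the path uses the list of all light sets, which may be exponentially long. We do not know whether a comparable graph can be found in polynomial time, whether one path can serve all budgets, or whether the logarithmic factors are needed.
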